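\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Sharp Thresholds for Convergence of the Variable Smoothing Alternating Proximal Gradient Algorithm on Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the smoothing schedules for which the variable smoothing alternating proximal gradient algorithm has convergent iterates, in the smoothed block, on every convex problem with a compact solution set. The answer depends on whether the linear operator is surjective, and on whether each term of the objective is convex or only their sum. In each of the four cases we prove a necessary and sufficient condition. When the step sizes and smoothing parameters are of order $k^{-\theta}$, the conditions read $\theta>1/3$, $\theta\geq1/2$, $\theta>1/2$, and $\theta>2/3$. In particular, the usual square summability of the smoothing parameters is neither necessary nor sufficient in general. The exponent $\theta=1/3$, recommended by complexity analysis, can give endless oscillation from every starting point even in the most favorable case. Under additional regularity, the same exponent drives the iterates to the solution that minimizes an explicit curvature functional.
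\end{abstract}

\section{Introduction}

Consider the coupled minimization problem
\begin{equation}\label{P}
\min_{(x,y)\in\R^n\times\R^m}\cL(x,y)=f(x)+g(Ay)+H(x,y),
\end{equation}
in which $f$ is convex, $g:\R^d\to\R$ is Lipschitz and weakly convex, $A:\R^m\to\R^d$ is linear, and $H$ is smooth. Variable smoothing methods replace $g$ at iteration $k$ by its Moreau envelope $g_{\mu_k}$, where $\mu_k\downarrow0$, and take a gradient step of size $\tau_k=\mathcal O(\mu_k)$. They were analyzed for convex $g$ by Bo\c t and B\"ohm \cite{BB} and for weakly convex $g$ by B\"ohm and Wright \cite{BW}. Long et al.\ \cite{LZ} combined them with the alternating scheme of \cite{BST} and obtained the variable smoothing alternating proximal gradient (VsaPG) algorithm. They leave the decay exponent $\theta$ of the parameters free. For surjective $A$, their best complexity bound is $\mathcal O(\varepsilon^{-3})$, attained at $\theta=1/3$.

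Such bounds do not say whether the iterates converge. For convex problems, the standard quasi-Fej\'er argument uses $\sum\tau_k\mu_k<\infty$, which means $\theta>1/2$ when $\tau_k$ and $\mu_k$ are of order $k^{-\theta}$; see \cite[Theorem 4.3]{XPS} for a related smoothing method and \cite{ACz,BaC} for integrability conditions in continuous time. Under Kurdyka--\L ojasiewicz assumptions, Tao \cite{T2} proved convergence for convex $g$ and $\theta>1/2$, and Xu et al.\ \cite{XLP} treated weakly convex $g$. In the opposite direction, Tao \cite{T1} constructed nonconvergent orbits for nonconvex objectives.

This leads to a basic question about VsaPG. \emph{If $\cL$ is convex, how slowly may the smoothing vanish before the iterates stop converging, and is $\theta=1/3$ safe?} To our knowledge, it has not been considered before. We show that each of the following conditions is necessary and sufficient for $(y^k)$ to converge on all problems of the corresponding class. The standing assumptions are given in Section~\ref{sec:alg}, and necessity is proved for every fixed $A$ of rank at least three.

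\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lllll}
\toprule
Convexity & Operator $A$ & & Condition & $\tau_k\asymp\mu_k\asymp k^{-\theta}$\\
\midrule
$f$, $g$, and $H$ & surjective & (C1) & $\sum_k\tau_k\mu_k^2<\infty$ & $\theta>1/3$\\
$f$, $g$, and $H$ & not surjective & (C2) & $\sup_k\mu_k\sum_{j\leq k}\tau_j<\infty$ & $\theta\geq1/2$\\
$f$ and $\cL$ & surjective & (C3) & $\sum_k\tau_k\mu_k<\infty$ & $\theta>1/2$\\
$f$ and $\cL$ & not surjective & (C4) & $\sum_k\tau_k\sqrt{\mu_k}<\infty$ & $\theta>2/3$\\
\bottomrule
\end{tabular}
\caption{Exact conditions for convergence of the iterates}\label{tab}
\end{table}

The first two rows go beyond the quasi-Fej\'er range without any growth or definability assumption. The last two cover models in which a weakly convex penalty leaves the objective convex, as in \cite{Bay}. Surjectivity, which is used in \cite{BW,LZ} only to postprocess the output, thus governs the iterates themselves. All results include the method of \cite{BW} as a special case.

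Some ingredients come from earlier work. Comparison with moving points, and selection of a minimizer by a slowly vanishing perturbation, are ideas from the theory of diagonal methods \cite{AC,BaC,Cab}. One example uses a variant of the classical ``Mexican hat'' function; see \cite{AMA}. Convex counterexamples for other algorithms appear in \cite{BP}.

Section~\ref{sec:pre} collects facts about the Moreau envelope. Section~\ref{sec:alg} states the algorithm and the basic estimates. Section~\ref{sec:conv} proves sufficiency and identifies the limit for slow schedules on regular problems. Section~\ref{sec:ex} proves necessity.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max\{s,0\}$, and $z=(x,y)$. The blocks of $w\in\R^n\times\R^m$ are $w_x$ and $w_y$. A function $g$ is \emph{$\rho$-weakly convex} when $g+\frac\rho2\|\cdot\|^2$ is convex. Its subgradients $v\in\partial g(p)$ then satisfy
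\begin{equation}\label{wc}
g(p')\geq g(p)+\langle v,p'-p\rangle-\tfrac\rho2\|p'-p\|^2\quad\text{for all }p'.
\end{equation}
For $\mu\in(0,1/\rho)$, the \emph{Moreau envelope} is $g_\mu(q)=\min_p\{g(p)+\frac1{2\mu}\|p-q\|^2\}$, and $\prox_{\mu g}(q)$ is the unique minimizer. We put $g_0=g$.

\begin{lemma}[{see \cite[Section 3]{BW}}]\label{l:env}
Let $g$ be $\rho$-weakly convex and $L_g$-Lipschitz, $\mu\in(0,1/\rho)$, and $p=\prox_{\mu g}(q)$. Then $\nabla g_\mu(q)=(q-p)/\mu\in\partial g(p)$ and $\|\nabla g_\mu(q)\|\leq L_g$. Moreover, $\nabla g_\mu$ is Lipschitz with constant $\max\{\frac1\mu,\frac\rho{1-\rho\mu}\}$.
\end{lemma}

\begin{lemma}\label{l:mu}
For $g$ as above and $0\leq\mu'\leq\mu<1/\rho$, we have $0\leq g_{\mu'}-g_\mu\leq\frac12L_g^2(\mu-\mu')$. If $g$ is convex, then $g_\mu(q)$ is jointly convex in $(q,\mu)$ for $\mu\in[0,1/\rho)$.
\end{lemma}
\begin{proof}
Every $L$-Lipschitz function $F$ satisfies $F-\frac12\lambda L^2\leq F_\lambda\leq F$. Apply this to the $L_g$-Lipschitz function $g_{\mu'}$ and use $g_\mu=(g_{\mu'})_{\mu-\mu'}$. For $\mu>0$, the second claim follows by partial minimization, since $\|p-q\|^2/\mu$ is jointly convex. It extends to $\mu=0$ by continuity.
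\end{proof}

We also use the elementary fact that a nonnegative sequence satisfying $V_{k+1}\leq V_k+\eta_k$, with $\sum|\eta_k|<\infty$, is convergent.

\section{The algorithm and basic estimates}\label{sec:alg}

Fix $A\neq0$ and positive constants $\rho,L_{11},L_{12},L_{22}$. The first assumption is taken from \cite{LZ}.

\begin{assumption}\label{a:data}
The function $f:\R^n\to\R$ is convex, $g$ is $\rho$-weakly convex and $L_g$-Lipschitz for some $L_g$, and $H$ is continuously differentiable. The maps $\nabla_xH(\cdot,y)$, $\nabla_xH(x,\cdot)$, and $\nabla_yH(x,\cdot)$ are Lipschitz with constants $L_{11}$, $L_{12}$, and $L_{22}$.
\end{assumption}

It implies $|H(x,y)-H(x',y)-H(x,y')+H(x',y')|\leq L_{12}\|x-x'\|\|y-y'\|$. Hence $\nabla_yH(\cdot,y)$ is also $L_{12}$-Lipschitz, and $\nabla H$ is Lipschitz.

\begin{definition}
Problem \eqref{P} is \emph{convex} if Assumption~\ref{a:data} holds, $\cL$ is convex, and its set $S$ of minimizers is nonempty and compact. It is \emph{termwise convex} if $g$ and $H$ are convex as well.
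\end{definition}

We normalize $\min\cL=0$ and put $\cL_\mu(z)=f(x)+g_\mu(Ay)+H(z)$. Given $z^1$, and with $h_k=(1+\alpha_k)\tau_k$, the VsaPG iteration is
\begin{equation}\label{alg}
\begin{aligned}
y^{k+1}&=y^k-h_k\big(A^*\nabla g_{\mu_k}(Ay^k)+\nabla_yH(x^k,y^k)\big),\\
u^k&=\prox_{\sigma_kf}\big(x^k-\sigma_k\nabla_xH(x^k,y^{k+1})\big),\\
x^{k+1}&=(1-\beta_k)x^k+\beta_ku^k.
\end{aligned}
\end{equation}
Here $(x^k,y^k)$ is the sequence denoted by $(\bar x^k,\bar y^k)$ in \cite{LZ}. The next assumption is in force throughout.

\begin{assumption}\label{a:par}
Let $L_k=L_{22}+\|A\|^2\max\{\frac1{\mu_k},\frac\rho{1-\rho\mu_k}\}$. The sequence $\mu_k\in(0,1/\rho)$ is nonincreasing with limit $0$, and
\[
0<\tau_k\leq\frac1{L_k},\quad\sum_k\tau_k=\infty,\quad|\alpha_k|\leq\alpha<1,\quad0<\beta\leq\beta_k\leq1,\quad0<\sigma_k\leq\sigma<\frac2{L_{11}}.
\]
The ratio $r_k=h_k/(\beta_k\sigma_k)$ of the two effective step sizes is nonincreasing.
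\end{assumption}

Monotonicity of $r_k$ is not required in \cite{LZ}. It holds when $\alpha_k$ and $\beta_k$ are constant, $\tau_k$ is nonincreasing, and $\sigma_k$ is constant or proportional to $\tau_k$.

\begin{remark}\label{r:cond}
We have $(1-\alpha)\tau_k\leq h_k\leq2\tau_k\leq2\mu_k/\|A\|^2$, so $h_k$ may replace $\tau_k$ in Table~\ref{tab}. Put $t_0=0$ and $t_k=\sum_{j\leq k}h_j$. Since $\mu_kt_k\leq\sum_{j\leq k}h_j\mu_j$ and $\sum h_k/t_k^2<\infty$, we have (C4) $\Rightarrow$ (C3) $\Rightarrow$ (C2) $\Rightarrow$ (C1).
\end{remark}

Below, $C$ denotes positive constants that do not depend on $k$. We set
\begin{gather*}
p^k=\prox_{\mu_kg}(Ay^k),\qquad v^k=\nabla g_{\mu_k}(Ay^k),\qquad R^k=A^*v^k+\nabla_yH(z^k),\\
G^k=(x^k-u^k)/\sigma_k,\qquad\zeta^k=(G^k,R^k),\qquad\xi^k=G^k-\nabla_xH(x^k,y^{k+1})\in\partial f(u^k),\\
\varepsilon_k=f(x^k)-f(u^k)-\langle\xi^k,x^k-u^k\rangle\geq0,\qquad\Delta_k=\cL_{\mu_k}(z^k)-\cL_{\mu_k}(z^{k+1}).
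\end{gather*}
The norms defined by $\|z\|_k^2=r_k\|x\|^2+\|y\|^2$ are nonincreasing in $k$.

\begin{lemma}\label{l:desc}
For a convex problem, $(z^k)$ and $(\zeta^k)$ are bounded, $\cL(z^k)$ converges, and
\begin{equation}\label{desc}
\varepsilon_k+\beta_k\sigma_k\|G^k\|^2+h_k\|R^k\|^2\leq C\Delta_k,\qquad\sum_k\Delta_k<\infty.
\end{equation}
Moreover, $z^{k+1}-z^k\to0$ and, for every $w$,
\begin{equation}\label{step}
\|z^{k+1}-w\|_k^2\leq\|z^k-w\|_k^2+2h_k\langle\zeta^k,w-z^k\rangle+Ch_k\Delta_k.
\end{equation}
\end{lemma}
\begin{proof}
By the descent lemma and $L_kh_k\leq1+\alpha$, the $y$-step lowers $\cL_{\mu_k}$ by at least $\frac{1-\alpha}2h_k\|R^k\|^2$. For the $x$-step, convexity of $f$ and the descent lemma give
\begin{align*}
f(x^{k+1})-f(x^k)&\leq-\beta_k\varepsilon_k-\beta_k\sigma_k\langle\xi^k,G^k\rangle,\\
H(z^{k+1})-H(x^k,y^{k+1})&\leq-\beta_k\sigma_k\langle G^k-\xi^k,G^k\rangle+\tfrac12L_{11}\sigma\beta_k\sigma_k\|G^k\|^2.
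\end{align*}
Adding proves the first part of \eqref{desc}. By Lemma~\ref{l:mu}, the quantity $\cL_{\mu_k}(z^k)+\frac12L_g^2\mu_k$ drops by at least $\Delta_k$ at step $k$. It lies between $\cL(z^k)\geq0$ and $\cL(z^k)+\frac12L_g^2\mu_k$. Hence $\sum\Delta_k<\infty$ and $\cL(z^k)$ converges. The sublevel sets of $\cL$ are bounded, so $(z^k)$ is bounded. By \eqref{desc},
\begin{equation}\label{small}
\|x^k-u^k\|\leq C\sqrt{\Delta_k},\qquad\|y^{k+1}-y^k\|\leq C\sqrt{h_k\Delta_k}.
\end{equation}
Thus $z^{k+1}-z^k\to0$, and $(u^k)$, $(\xi^k)$, and $(\zeta^k)$ are bounded. Finally, expanding the square gives \eqref{step} as an equality with last term $h_k(\beta_k\sigma_k\|G^k\|^2+h_k\|R^k\|^2)$, which is bounded by \eqref{desc}.
\end{proof}

\begin{lemma}\label{l:sub}
Consider a convex problem, and let $w$ range over a fixed bounded set.
\begin{enumerate}[(i)]
\item With $\delta_k=\mu_k$ if $A$ is surjective and $\delta_k=\sqrt{\mu_k}$ otherwise,
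\[
\langle\zeta^k,w-z^k\rangle\leq\cL(w)-\cL(z^k)+C\big(\delta_k+\sqrt{\Delta_k}\big).
\]
\item We have $\cL(z^k)\to0$, so all cluster points of $(z^k)$ lie in $S$.
\item If the problem is termwise convex, then, with $e_k=\Delta_k+(h_k\mu_k^2\Delta_k)^{1/2}$,
\begin{equation}\label{fej}
\|z^{k+1}-w\|_k^2\leq\|z^k-w\|_k^2+2h_k\big(\cL_{\mu_k}(w)-\cL_{\mu_k}(z^k)\big)+Ce_k.
\end{equation}
Under \textup{(C1)}, $\sum e_k<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\tilde z=(u^k,y^k)$ and $\tilde\zeta=(\xi^k,A^*v^k)+\nabla H(\tilde z)$. By \eqref{small}, these differ from $z^k$ and $\zeta^k$ by at most $C\sqrt{\Delta_k}$. Since $\cL$ is locally Lipschitz, it suffices to prove the estimate for $\tilde z$ and $\tilde\zeta$. Using $\xi^k\in\partial f(u^k)$, the smoothness of $H$, inequality \eqref{wc} at $p^k$, and $\|Ay^k-p^k\|\leq L_g\mu_k$, we get
\begin{equation}\label{minor}
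\cL(z)\geq\cL(\tilde z)+\langle\tilde\zeta,z-\tilde z\rangle-C\|z-\tilde z\|^2-C\mu_k\quad\text{for all }z.
\end{equation}
Take $z=\tilde z+\lambda(w-\tilde z)$ with $\lambda\in(0,1]$. Convexity of $\cL$ yields
\[
\langle\tilde\zeta,w-\tilde z\rangle\leq\cL(w)-\cL(\tilde z)+C\lambda+C\mu_k/\lambda,
\]
and $\lambda=\sqrt{\mu_k/\mu_1}$ settles the general case.

If $A$ is surjective, replace $y^k$ in the definition of $\tilde z$ by the corrected point of \cite{BW,LZ},
\begin{equation}\label{corr}
\hat y^k=y^k-A^*(AA^*)^{-1}(Ay^k-p^k).
\end{equation}
This changes $\tilde z$ and $\tilde\zeta$ by at most $C\mu_k$. Since $A\hat y^k=p^k$, inequality \eqref{minor} now holds without the term $-C\mu_k$, and we let $\lambda\downarrow0$.

(ii) Since $\beta_k\sigma_k\geq h_k/r_1$, \eqref{desc} gives $\sum h_k\|\zeta^k\|^2<\infty$. Hence $\liminf\|\zeta^k\|=0$. Taking $w\in S$ in (i) shows that the convergent sequence $\cL(z^k)$ has limit $0$.

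(iii) We have $f(w_x)\geq f(x^k)+\langle\xi^k,w_x-x^k\rangle-\varepsilon_k$. Add the gradient inequality at $z^k$ for the convex function $g_{\mu_k}(Ay)+H(z)$, and use $\|G^k-\xi^k-\nabla_xH(z^k)\|\leq L_{12}\|y^{k+1}-y^k\|$. By \eqref{desc} and \eqref{small},
\[
\langle\zeta^k,w-z^k\rangle\leq\cL_{\mu_k}(w)-\cL_{\mu_k}(z^k)+C\big(\Delta_k+\sqrt{h_k\Delta_k}\big).
\]
Now \eqref{fej} follows from \eqref{step} and $h_k\leq C\mu_k$. The last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We begin with the two termwise convex cases. In both, the iterates are compared with a moving point.

\begin{lemma}\label{l:C1}
Suppose that the problem is termwise convex, $A$ is surjective, and \textup{(C1)} holds. If $z^*$ is a cluster point of $(z^k)$, then $\|z^k-z^*\|_k\to0$.
\end{lemma}
\begin{proof}
Since $z^*\in S$, there is $v^*\in\partial g(Ay^*)$ such that
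\begin{equation}\label{kkt}
-\nabla_xH(z^*)\in\partial f(x^*),\qquad\nabla_yH(z^*)=-A^*v^*.
\end{equation}
Taking envelopes in the subgradient inequality for $g$ gives
\[
g_\mu(Ay)\geq g(Ay^*)+\langle v^*,Ay-Ay^*\rangle-\tfrac\mu2\|v^*\|^2.
\]
Adding the subgradient inequalities for $f$ and $H$, we obtain $\cL_\mu\geq-\frac\mu2\|v^*\|^2$ everywhere.

Choose $\bar y$ with $A\bar y=v^*$ and put $w^k=z^*+\mu_k(0,\bar y)$. Then
\[
g_{\mu_k}(Aw_y^k)\leq g(Ay^*)+\tfrac{\mu_k}2\|v^*\|^2,\qquad H(w^k)\leq H(z^*)-\mu_k\|v^*\|^2+C\mu_k^2.
\]
The terms of order $\mu_k$ therefore cancel, and $\cL_{\mu_k}(w^k)-\cL_{\mu_k}(z^k)\leq C\mu_k^2$. By \eqref{fej}, $V_k=\|z^k-w^k\|_k^2$ satisfies
\[
V_{k+1}\leq V_k+C(h_k\mu_k^2+e_k+\mu_k-\mu_{k+1}).
\]
Thus $V_k$ converges. Its limit is $0$, because $w^k\to z^*$ and $z^*$ is a cluster point.
\end{proof}

Without surjectivity, the vector $\bar y$ need not exist, and the errors $h_k\mu_k$ need not be summable under (C2). We build the comparison point from past iterates instead, using joint convexity in $(z,\mu)$.

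\begin{lemma}\label{l:C2}
Suppose that the problem is termwise convex and \textup{(C2)} holds. If $z^*$ is a cluster point of $(z^k)$, then $\|z^k-z^*\|_k\to0$.
\end{lemma}
\begin{proof}
After a translation, $z^*=0$. By Lemma~\ref{l:mu}, the function $\cL_\mu(z)+\frac12L_g^2\mu$ is nonnegative, jointly convex, and zero at $(z,\mu)=(0,0)$. Hence $\Psi(z,\mu)=\cL_\mu(z)/\mu+\frac12L_g^2$ is nonnegative, convex in $z$, and satisfies
\begin{equation}\label{cone}
\Psi(\lambda z,\lambda\mu)\leq\Psi(z,\mu)\quad\text{for }\lambda\in(0,1].
\end{equation}
Put $\psi_k=\Psi(z^{k+1},\mu_k)$, $\psi_*=\inf_k\psi_k$, and $c=1/(8\sup_k\mu_kt_k)$. Let $C$ be the constant in \eqref{fej} for the convex hull of $0$ and all iterates.

Fix $\delta>0$ and choose $J$ with $\psi_J\leq\psi_*+c\delta^2/4$. Since $0$ is a cluster point and (C2) implies (C1), there is $K>J$ such that
\[
\|z^K\|_K\leq\delta,\qquad\frac{\mu_K}{\mu_J}\|z^{J+1}\|_K\leq\frac\delta2,\qquad C\sum_{k\geq K}e_k\leq\frac{\delta^2}2.
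\]
Set $w^K=(\mu_K/\mu_J)z^{J+1}$ and $\pi_K=\psi_J$. For $k\geq K$, let $\lambda_k=ch_k\mu_k\leq1/8$ if $\psi_k<\pi_k$, and $\lambda_k=0$ otherwise. Define
\[
\tilde w^k=(1-\lambda_k)w^k+\lambda_kz^{k+1},\qquad w^{k+1}=\frac{\mu_{k+1}}{\mu_k}\tilde w^k,\qquad\pi_{k+1}=(1-\lambda_k)\pi_k+\lambda_k\psi_k.
\]
Each $w^k$ lies in the above convex hull, and $\pi_k\geq\pi_{k+1}\geq\psi_*$. Convexity and \eqref{cone} give $\Psi(w^k,\mu_k)\leq\pi_k$ by induction. As $\Delta_k\geq0$, it follows that
\[
h_k\big(\cL_{\mu_k}(w^k)-\cL_{\mu_k}(z^k)\big)\leq h_k\mu_k(\pi_k-\psi_k)\leq(\pi_k-\pi_{k+1})/c.
\]
With $\eta_k=2(\pi_k-\pi_{k+1})/c+Ce_k\geq0$, inequality \eqref{fej} becomes
\begin{equation}\label{eta}
\|z^{k+1}-w^k\|_k^2\leq\|z^k-w^k\|_k^2+\eta_k,\qquad\sum_{k\geq K}\eta_k\leq\delta^2.
\end{equation}

Consider $N_k=\|z^k-w^k\|_k+\|w^k\|_k\geq\|z^k\|_k$. Since $w^{k+1}\in[0,\tilde w^k]$ and $\tilde w^k\in[w^k,z^{k+1}]$, the triangle inequality gives
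\begin{equation}\label{path}
N_{k+1}\leq\|z^{k+1}-\tilde w^k\|_k+\|\tilde w^k\|_k\leq\|z^{k+1}-w^k\|_k+\|w^k\|_k.
\end{equation}
We claim that
\[
N_k\leq3\delta+\frac1{2\delta}\sum_{K\leq j<k}\eta_j\leq4\delta\quad\text{for all }k\geq K.
\]
It holds for $k=K$, since $N_K\leq2\delta$. Suppose that it holds up to $k$. The recursion gives $\|w^{j+1}\|_{j+1}/\mu_{j+1}\leq\|w^j\|_j/\mu_j+ch_jN_{j+1}$. Summing over $K\leq j<k$, we get
\[
\|w^k\|_k\leq\delta/2+4c\delta\mu_kt_k\leq\delta.
\]
If $N_k\leq2\delta$, then \eqref{eta} and \eqref{path} give $N_{k+1}\leq N_k+\sqrt{\eta_k}\leq3\delta$. Otherwise $\|z^k-w^k\|_k\geq\delta$, and they give $N_{k+1}\leq N_k+\eta_k/(2\delta)$. This proves the claim. Hence $\limsup\|z^k\|_k\leq4\delta$ for every $\delta>0$.
\end{proof}

\begin{theorem}\label{t:suff}
Suppose that problem \eqref{P} is convex and that one of the following holds:
\begin{enumerate}[(i)]
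\item it is termwise convex, $A$ is surjective, and \textup{(C1)} holds;
\item it is termwise convex and \textup{(C2)} holds;
\item $A$ is surjective and \textup{(C3)} holds;
\item \textup{(C4)} holds.
\end{enumerate}
Then, for every starting point, there is $(x^*,y^*)\in S$ with $y^k\to y^*$. If $\inf r_k>0$, or if $\cL(\cdot,y^*)$ has a unique minimizer, then also $x^k\to x^*$.
\end{theorem}
\begin{proof}
Let $z^*\in S$ be a cluster point. In view of Lemma~\ref{l:sub}(ii), all assertions follow once $\|z^k-z^*\|_k\to0$. Cases (i) and (ii) are Lemmas~\ref{l:C1} and \ref{l:C2}. In cases (iii) and (iv), $\sum h_k\delta_k<\infty$ and $\sum h_k^2\leq C\sum h_k\mu_k<\infty$. By \eqref{step} and Lemma~\ref{l:sub}(i),
\[
\|z^{k+1}-z^*\|_{k+1}^2\leq\|z^k-z^*\|_k^2+C(h_k\delta_k+h_k^2+\Delta_k).
\]
Thus $\|z^k-z^*\|_k$ converges, and its limit is $0$.
\end{proof}

When (C1) fails, the term of order $\mu_k^2$ in Lemma~\ref{l:C1} can carry the iterates across $S$. We now compute its effect on regular problems. Let the problem be termwise convex, let $A$ be surjective, and let $f$ and $H$ be of class $C^2$. Take $v^*$ as in \eqref{kkt} and write $\cL(z)=P(z)+D(Ay)$, where
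\[
D(p)=g(p)-g(Ay^*)-\langle v^*,p-Ay^*\rangle\geq0.
\]
The function $P$ differs from $f+H$ by an affine function, and $P(z^*)=0$, $\nabla P(z^*)=0$. Hence $P\geq0$, and $P$, $\nabla P$, and $D(Ay)$ vanish on $S$. In particular, $v^*$ does not depend on $z^*\in S$. Let $E=\{p:v^*\in\partial g(p)\}$ be the zero set of $D$. Let $\mathcal K$ be the closure of $\{\lambda(p-Ay):\lambda\geq0,\ p\in E,\ (x,y)\in S\}$, and define
\[
Q(z)=\inf\big\{\tfrac12\langle\nabla^2(f+H)(z)w,w\rangle:\ Aw_y\in v^*+\mathcal K\big\},\qquad z\in S.
\]

\begin{theorem}\label{t:sel}
In this setting, suppose that $g$ is polyhedral, that $\cL\geq c\dist(\cdot,S)^2$ near $S$ for some $c>0$, and that $Q$ has a unique minimizer $z^\dagger$ on $S$. If \textup{(C1)} fails, then $\|z^k-z^\dagger\|_k\to0$, and hence $y^k\to y^\dagger$, for every starting point.
\end{theorem}
\begin{proof}
Put $Q_k=\mu_k^{-2}(\cL_{\mu_k}+\frac{\mu_k}2\|v^*\|^2)$. Completing the square gives
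\begin{equation}\label{Qk}
\mu_k^2Q_k(z)=P(z)+\min_p\Big\{D(p)+\frac1{2\mu_k}\|Ay-\mu_kv^*-p\|^2\Big\}.
\end{equation}

We first show that $\liminf Q_k(z^k)\geq Q(\bar z)$ along any subsequence with $z^k\to\bar z$. We may assume that $Q_k(z^k)$ has a finite limit along it. By \eqref{Qk}, $P(z^k)$ and $D(p^k)$ are $\mathcal O(\mu_k^2)$, and $Ay^k-\mu_kv^*-p^k=o(\mu_k)$. The point $\hat z^k=(x^k,\hat y^k)$ from \eqref{corr} is within $\mathcal O(\mu_k)$ of $z^k$. Since $P$ is nonnegative and $C^2$, we have $\|\nabla P\|^2\leq CP$ on bounded sets. Hence $\cL(\hat z^k)=P(\hat z^k)+D(p^k)=\mathcal O(\mu_k^2)$. By quadratic growth, $z^k=\bar z^k+\mu_k\omega^k$ with $\bar z^k\in S$ and $(\omega^k)$ bounded; we may assume $\omega^k\to\omega$. Hoffman's error bound for the polyhedral function $D$ gives $\dist(p^k,E)\leq CD(p^k)=o(\mu_k)$, so $A\omega_y\in v^*+\mathcal K$. By Taylor's formula,
\[
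Q_k(z^k)\geq P(z^k)/\mu_k^2\to\tfrac12\langle\nabla^2P(\bar z)\omega,\omega\rangle\geq Q(\bar z).
\]

Fix $\delta>0$. By this bound and the uniqueness of $z^\dagger$, there is $\epsilon>0$ such that $Q_k(z^k)\geq Q(z^\dagger)+2\epsilon$ for all large $k$ with $\|z^k-z^\dagger\|\geq\delta$.

Since $A$ is surjective, omitting the closure in $\mathcal K$ does not change $Q$. So there are $w$, $\lambda\geq0$, $p\in E$, and $z'\in S$ with
\[
Aw_y=v^*+\lambda(p-Ay'),\qquad\tfrac12\langle\nabla^2P(z^\dagger)w,w\rangle<Q(z^\dagger)+\epsilon.
\]
As $\nabla P$ vanishes on $[z^\dagger,z']$, we have $\nabla^2P(z^\dagger)(z'-z^\dagger)=0$. Adding $\lambda(z'-z^\dagger)$ to $w$, we may therefore assume $z'=z^\dagger$. Put $w^k=z^\dagger+\mu_kw$. For large $k$, $Aw_y^k-\mu_kv^*\in E$, and so $Q_k(w^k)=P(w^k)/\mu_k^2\leq Q(z^\dagger)+\epsilon$.

Let $V_k=\|z^k-w^k\|_k^2$. In \eqref{fej}, Young's inequality bounds the last term by $\epsilon h_k\mu_k^2+C\Delta_k$. Hence, for large $k$ with $\|z^k-z^\dagger\|\geq\delta$,
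\[
V_{k+1}\leq V_k-\epsilon h_k\mu_k^2+C(\Delta_k+\mu_k-\mu_{k+1}).
\]
Since $\sum h_k\mu_k^2=\infty$, infinitely many $k$ satisfy $\|z^k-z^\dagger\|<\delta$. For large such $k$, we have $V_{k+1}\leq2(1+r_1)\delta^2$, because $z^{k+1}-z^k\to0$ and $w^k\to z^\dagger$. The increases at the other indices are summable. Thus $\limsup\|z^k-z^\dagger\|_k^2\leq2(1+r_1)\delta^2$, and $\delta$ was arbitrary.
\end{proof}

\begin{example}
Let $A=I$, $y=(a,b)\in\R^2$, and $f=\frac12\|\cdot\|^2$. Let $N\geq\|\cdot\|$ be smooth, convex, and equal to $\|y\|$ for $\|y\|\geq1/2$. Take $H=N(y)-a-b$ and $g=2|a|+\dist(b,[1,2])$. The solutions are given by $x=0$, $a=0$, and $b\in[1,2]$. Here $v^*=(1,0)$, $\mathcal K=\{0\}\times\R$, and $Q=1/(2b)$. For $\tau_k\asymp\mu_k\asymp k^{-1/3}$, the sequence $y^k$ converges to $(0,2)$, even when the algorithm starts at another solution.
\end{example}

\section{Counterexamples}\label{sec:ex}

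\begin{theorem}\label{t:nec}
Fix $A$ of rank at least three, the constants $\rho,L_{11},L_{12},L_{22}$, and parameters satisfying Assumption~\ref{a:par}.
\begin{enumerate}[(i)]
\item If \textup{(C1)} fails, or if $A$ is not surjective and \textup{(C2)} fails, there is a termwise convex problem on which $(y^k)$ does not converge from any starting point.
\item If \textup{(C3)} fails, or if $A$ is not surjective and \textup{(C4)} fails, there is a convex problem on which $(y^k)$ does not converge from some starting point.
\end{enumerate}
Consequently, each condition in Table~\ref{tab} is necessary and sufficient for its class.
\end{theorem}

The proof consists of the three examples below. Orthogonal changes of coordinates commute with \eqref{alg}. We may thus assume that $A$ is rectangular diagonal with leading entries $\varsigma_1,\varsigma_2,\varsigma_3>0$, and that its last row vanishes if it is not surjective.

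In every example, $f=\frac12\|\cdot\|^2$ and $H$ does not depend on $x$. The number $\kappa>0$ is small, depending only on the fixed data. The Lipschitz constant of $\nabla H$ and the weak convexity modulus of $g$ will be $\mathcal O(\kappa)$, so Assumption~\ref{a:data} holds. Each unused coordinate $y_j$ enters only through a term $\frac\kappa2y_j^2$ in $H$. These variables and $x$ evolve separately, and we omit them.

\begin{example}[Failure of (C1) or (C2)]
For a finite measure $\nu$ on $(0,1]$ and a measurable sign $\chi:(0,1]\to\{\pm1\}$, define the convex Lipschitz functions
\[
U(s,q)=\int\big(s-\omega(2+\chi(\omega)q)\big)_+\,\nu(d\omega),\qquad g(s,q)=-s+U(s,q)+\big(|q|-\tfrac12\big)_+.
\]
Here $q$ is the second coordinate of $\R^d$, and $b=\varsigma_2y_2$. For (C1), $s$ is the first coordinate and $a=\varsigma_1y_1$. For (C2), $s$ is the last coordinate and $a=0$. In both cases $(a,b)$ are the $(s,q)$-coordinates of $Ay$. With $H=a+\frac\kappa2a^2$, we get
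\[
\cL=\tfrac\kappa2a^2+U(a,b)+\big(|b|-\tfrac12\big)_+,\qquad S=\{a=0,\ |b|\leq\tfrac12\}.
\]

Let $(s_k,q_k)$ be the coordinates of $p^k$. Subdifferentiating under the integral, we obtain functions $\vartheta_k$ with values in $[0,1]$ and subgradients $\varkappa_k$ of $(|\cdot|-\frac12)_+$ at $q_k$ such that
\begin{gather*}
s_k=a_k+\mu_k(1-\ell_k),\qquad b_{k+1}=b_k+\varsigma_2^2h_k(\Gamma_k-\varkappa_k),\\
\text{where}\quad\ell_k=\int\vartheta_k\,d\nu,\qquad\Gamma_k=\int\vartheta_k(\omega)\,\omega\chi(\omega)\,\nu(d\omega).
\end{gather*}
If $|q_k|\leq1$, then
\begin{equation}\label{act}
\vartheta_k(\omega)=1\ \text{ for }\omega<s_k/3,\qquad\vartheta_k(\omega)=0\ \text{ for }\omega>s_k.
\end{equation}

Suppose that $(y^k)$ converges from some starting point. By Lemma~\ref{l:sub}(ii), $a_k\to0$ and $b_k\to b\in[-\frac12,\frac12]$. Also $q_k\to b$, so \eqref{act} holds for large $k$. We shall choose $\nu$, $\chi$, and successive index intervals $I_i=[j_i,k_i]$, independently of the starting point, so that these facts imply
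\begin{equation}\label{push}
(-1)^i\sum_{k\in I_i}h_k\Gamma_k\geq1\quad\text{for all large }i.
\end{equation}
This is a contradiction. Indeed, if $b\leq0$, then eventually $\varkappa_k\leq0$, and $b_{k_i+1}-b_{j_i}\geq\varsigma_2^2$ for large even $i$. If $b\geq0$, then eventually $\varkappa_k\geq0$, and $b_{k_i+1}-b_{j_i}\leq-\varsigma_2^2$ for large odd $i$. In both constructions we start from $\omega_0=1$ and $k_0=0$.

\emph{Suppose that \textup{(C2)} fails and $A$ is not surjective.} Then $\limsup\mu_kt_k=\infty$. Choose successively $j_i>k_{i-1}$, $k_i\geq j_i$, and $\omega_i$ with
\[
\mu_{j_i}<\omega_{i-1},\qquad\mu_{k_i}\sum_{k\in I_i}h_k\geq2^{i+5},\qquad\omega_i=\mu_{k_i}/8.
\]
Let $\nu$ consist of atoms of mass $2^{-i-1}$ at $\omega_i$ for $i\geq1$, and let $\chi(\omega_i)=(-1)^i$. Then $0\leq\ell_k\leq1/2$, so $4\omega_i\leq s_k<\omega_{i-1}$ on $I_i$. By \eqref{act}, the earlier atoms do not contribute to $\Gamma_k$ and the $i$th contributes fully. The later ones contribute at most $2^{-i-1}\omega_i/8$ in absolute value. Hence $(-1)^i\Gamma_k\geq2^{-i-2}\omega_i=2^{-i-5}\mu_{k_i}$ on $I_i$, which gives \eqref{push}.

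\emph{Suppose that \textup{(C1)} fails.} Take $\kappa$ so small that $\gamma_k=\kappa\varsigma_1^2h_k\leq1$, and put $C_0=8(1+\kappa^{-2}+\kappa^{-1}\varsigma_1^{-2})$. Choose successively $j_i>k_{i-1}$, $k_i\geq j_i$, and $\omega_i\in(0,\omega_{i-1}/2]$ with
\[
\mu_{j_i}+1/t_{j_i}\leq\omega_{i-1},\qquad\sum_{k\in I_i}h_k\mu_k^2\geq37C_0,\qquad\omega_i^2t_{k_i}\leq1.
\]
Let $\nu$ be Lebesgue measure, and let $\chi=(-1)^i$ on $(\omega_i,\omega_{i-1}]$. The first coordinate obeys
\[
a_{k+1}=(1-\gamma_k)a_k+\gamma_k(-\ell_k/\kappa).
\]
As $\ell_k\geq0$, we have $a_k\leq|a_1|\exp(-\kappa\varsigma_1^2t_{k-1})$. Thus $s_k\leq\mu_k+1/t_k\leq\omega_{i-1}$ on $I_i$ for large $i$. For large $k$, \eqref{act} gives $\ell_k\leq(s_k)_+\leq1/2$, so $\mu_k/2\leq(s_k)_++|a_k|$. Convexity of the square gives
\[
\gamma_ka_k^2\leq a_k^2-a_{k+1}^2+\gamma_k(s_k)_+^2/\kappa^2.
\]
Summing over $I_i$ and using $|a_{j_i}|\leq1$, we find
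\[
37C_0\leq8\sum_{k\in I_i}h_k\big((s_k)_+^2+a_k^2\big)\leq C_0\Big(1+\sum_{k\in I_i}h_k(s_k)_+^2\Big).
\]
So the last sum is at least $36$. On $I_i$, \eqref{act} also gives
\[
(-1)^i\Gamma_k\geq\int_0^{(s_k)_+/3}\omega\,d\omega-2\int_0^{\omega_i}\omega\,d\omega=\frac{(s_k)_+^2}{18}-\omega_i^2.
\]
Multiplying by $h_k$ and summing proves \eqref{push}. This establishes Theorem~\ref{t:nec}(i).
\end{example}

\begin{example}[Failure of (C3)]
Here $g$ and $H$ cancel on $S$, and smoothing destroys the cancellation. Write $y=(a,b)\in\R\times\R^2$. Let $\phi(b)=0$ for $\|b\|\leq1$. For $b$ with norm $1+\delta>1$ and polar angle $\omega$, let
\[
\phi(b)=e^{-1/\delta}(2+\sin\Theta),\qquad\Theta=\omega-\delta^{-2}.
\]
The function $\phi$ is $C^\infty$. In the polar frame $(\mathbf e_r,\mathbf e_\omega)$,
\[
\nabla\phi=e^{-1/\delta}\big(\delta^{-2}(2+\sin\Theta)\mathbf e_r+\cos\Theta\,\nabla\Theta\big),\qquad\nabla\Theta=2\delta^{-3}\mathbf e_r+\frac{\mathbf e_\omega}{1+\delta}.
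\]
Hence $\nabla\phi\neq0$ for $\delta>0$. If $\sin\Theta=0$ and $0<\delta\leq1/4$, the angle between $\nabla\phi$ and $\cos\Theta\,\nabla\Theta$ is at most $\arcsin\delta<\pi/6$.

Let $S=\{|a|\leq1,\ \|b\|\leq2\}$ and $\Sigma=\operatorname{diag}(\varsigma_1,\varsigma_2,\varsigma_3)$. Fix a smooth compactly supported function $\chi$ equal to $1$ within distance $1+2\mu_1\|\Sigma^{-2}\|$ of $S$. Put
\[
P(y)=a-\kappa\chi(y)\,a\,\phi(b),\qquad g=P\circ\Sigma^{-1},\qquad H=-P+\tfrac\kappa2\dist(\cdot,S)^2.
\]
Then $\cL=\frac\kappa2\dist(\cdot,S)^2$ is convex, and $\|\nabla P\|\leq2$ for small $\kappa$.

Suppose that $y^k\in S$ and write $p^k=\Sigma(s,q)$. We have
\[
(s,q)=y^k-\mu_k\Sigma^{-2}\nabla P(s,q),\qquad y^{k+1}=y^k-h_k\big(\nabla P(s,q)-\nabla P(y^k)\big),
\]
and $\chi=1$ near $(s,q)$. In what follows, the implied constants depend on neither $k$ nor $\kappa$. The first equation gives $a_k-s=\mu_k\varsigma_1^{-2}(1-\kappa\phi(q))$ and $\|q-b_k\|=\mathcal O(\kappa\mu_k)\|\nabla\phi(q)\|$. Since $\nabla\phi$ is locally Lipschitz, it follows for small $\kappa$ that
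\[
\|q-b_k\|+\|\nabla\phi(q)-\nabla\phi(b_k)\|=\mathcal O(\kappa\mu_k)\|\nabla\phi(b_k)\|.
\]
With $\gamma_k=\kappa\varsigma_1^{-2}h_k\mu_k$, the second equation now reads
\begin{align*}
a_{k+1}-a_k&=\kappa h_k\big(\phi(q)-\phi(b_k)\big)=\mathcal O(\kappa)\gamma_k\|\nabla\phi(b_k)\|^2,\\
b_{k+1}-b_k&=\kappa h_k\big(s\nabla\phi(q)-a_k\nabla\phi(b_k)\big)=-\gamma_k\big(\nabla\phi(b_k)+\mathcal O(\kappa)\|\nabla\phi(b_k)\|\big).
\end{align*}
On the segment $[b_k,b_{k+1}]$, the gradient of $\phi$ differs from $\nabla\phi(b_k)$ by $\mathcal O(\kappa)\|\nabla\phi(b_k)\|$. Hence, for small $\kappa$ and $\|b_k\|>1$, the segment avoids the closed unit disc and everywhere makes an angle less than $\pi/6$ with $-\nabla\phi$. Moreover,
\begin{equation}\label{hat}
|a_{k+1}-a_k|\leq\tfrac12\gamma_k\|\nabla\phi(b_k)\|^2\leq\phi(b_k)-\phi(b_{k+1}).
\end{equation}

Start at $a=0$, $\delta=1/5$, and $\Theta=-\pi/2$, where $\phi=e^{-5}$. Since $\phi\geq e^{-1/\delta}$, induction shows that $0<\delta\leq1/5$ along the polygon through the points $b_k$, and that $|a_k|\leq e^{-5}$. In particular, $y^k\in S$ for all $k$. As $\sum\gamma_k=\infty$, \eqref{hat} forces $\liminf\|\nabla\phi(b_k)\|=0$. Therefore $\phi(b_k)\downarrow0$ and $\delta\to0$.

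Follow $\omega$ and $\Theta$ continuously along the polygon. By the two angle bounds, $\Theta$ has negative derivative wherever $\Theta=0$, and positive derivative wherever $\Theta=-\pi$. So it remains in $(-\pi,0)$, and $\omega=\Theta+\delta^{-2}\to\infty$. Since $b_{k+1}-b_k\to0$, every point of the unit circle is a cluster point of $(b_k)$.
\end{example}

\begin{example}[Failure of (C4)]
Let $A$ be nonsurjective and write $y=(a,b)\in\R^2$; we call $a$ the height. We shall construct a convex function $F(a)\geq0$ and a Lipschitz function $W(a,b)\geq0$, both with $\kappa$-Lipschitz gradients, and a bounded nonconvergent sequence such that
\begin{equation}\label{gd}
y^{k+1}=y^k-h_k\nabla(F-W)(y^k),\qquad W(y^k)\leq\mu_k.
\end{equation}

We first explain why this suffices. Let $\mathbb B$ be a closed ball containing the sequence, and set
\[
g(p)=\max\{-p_d,\ W(p_1/\varsigma_1,p_2/\varsigma_2)-2p_d\},\qquad H=F-W+\tfrac\kappa2\dist(\cdot,\mathbb B)^2.
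\]
Then $g(Ay)=W(y)$, so $\cL=F+\frac\kappa2\dist(\cdot,\mathbb B)^2$ is convex and coercive. Let $\mathbf e_d$ be the last unit vector. The point $Ay^k+\mu_k\mathbf e_d$ minimizes $-p_d+\frac1{2\mu_k}\|p-Ay^k\|^2$. Since $W(y^k)\leq\mu_k$, the inequality $g(p)\geq-p_d$ is an equality there. Hence this point is $p^k$, and $A^*v^k=-A^*\mathbf e_d=0$. Thus \eqref{alg} generates the sequence \eqref{gd}.

\emph{A bump that deflects the iterates.} For $i\geq1$, put $M=(-2)^i$. Let $\varphi$ be smooth and monotone, with $\varphi=0$ on $[-2,\infty)$ and $\varphi=M$ on $(-\infty,-3]$. Let $\chi:\R\to[0,1]$ be smooth, supported in $[-4,-1]$, and equal to $1$ on $[-3,-2]$, with $|\chi'|\leq2$. Define
\[
W_i(a,b)=\frac14\Big(\chi(a)-\frac{\varphi'(a)}{1+\varphi'(a)^2}\sin\big(4(b-\varphi(a))\big)\Big),\qquad X_i=(-1,0)+\nabla W_i.
\]
Then $0\leq W_i\leq1$, all derivatives of $W_i$ are bounded, and $W_i$ vanishes outside the strip $-4\leq a\leq-1$. On the curve $b=\varphi(a)$,
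\[
X_i=-\frac{1-\chi'(a)/4}{1+\varphi'(a)^2}\,\big(1,\varphi'(a)\big).
\]
So the flow of $X_i$ from the origin follows this curve and reaches $(-5,M)$ at a finite time $T_i$.

Consider the Euler polygon of $X_i$ from the origin with steps $c_ih_k,c_ih_{k+1},\dots$, stopped as soon as their sum is at least $T_i$. Euler's method converges uniformly on bounded time intervals as the largest step tends to zero, and $X_i=(-1,0)$ outside the strip. We can therefore choose $c_i\in(0,1]$ so that, for every $k$, this polygon
\begin{enumerate}[(a)]
\item ends within distance $1/2$ of $(-5,M)$;
\item satisfies $|b|\leq2^i+1$ and stays between its initial and final heights.
\end{enumerate}
We also require $c_i\|\nabla W_i\|_\infty\leq1$ and $c_i\|\nabla^2W_i\|_\infty\leq\kappa$. The numbers $h_j$ used by one polygon add up to at most $\bar T_i=T_i/c_i+\sup_jh_j$. Put $\mu(t)=\mu_k$ for $t\in(t_{k-1},t_k]$, and
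\[
m_i(t)=\min\Big\{2^{-i}c_i,\ \sqrt{c_i\,\mu(t+\bar T_i)}\Big\}.
\]
This function is nonincreasing with limit $0$. Since (C4) fails, $\int_0^\infty m_i(t)\,dt=\infty$.

\emph{The construction.} Assume $\kappa h_k\leq1/2$. We define the sequence, the slope $F'$, and $W$ together, moving downward from $y^1=0$ with slope $\lambda=1$. The construction runs in stages $i=1,2,\dots$. At index $k$ in stage $i$, with current slope $\lambda$, we do one of the following.
\begin{itemize}
\item If $\lambda>m_i(t_{k-1})$, take the \emph{single step} $y^{k+1}=y^k-(h_k\lambda,0)$ and reduce the slope to $(1-\kappa h_k)\lambda$. Between the two heights, let $F'$ be affine and $W=0$. There $F''=\kappa$.
\item Otherwise, run a \emph{block}. Put $\ell=\lambda/c_i$, and let the next iterates be the vertices of the above polygon, scaled by $\ell$ and translated to start at $y^k$. Between the initial and final heights, let $F'=\lambda$ and $W(y)=c_i\ell^2W_i((y-y^k)/\ell)$.
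\end{itemize}
Single steps clearly satisfy \eqref{gd}. In a block, $-\nabla(F-W)(y)=c_i\ell X_i((y-y^k)/\ell)$, which gives the recursion by (b). Every step $j$ of the block has $t_j\leq t_{k-1}+\bar T_i$, so $W(y^j)\leq\lambda^2/c_i\leq\mu_j$. By (a), a block increases $(-1)^ib$ by at least $2^{i-1}\ell$ and lowers the height by at most $6\ell$. Since $\ell\leq2^{-i}$, the coordinate $b$ stays within $2$ of its value at the start of the block. Stage $i$ ends with the first block after which $(-1)^ib\geq1$.

\emph{Every stage ends.} Suppose that stage $i$ does not. Let $\bar\lambda$ be its initial slope and $\lambda_k$ the slope at step $k$. A slope is reduced only when it exceeds the current value of $m_i$, and then by at most one half. Hence $\lambda_k\geq\min\{\bar\lambda,m_i(t_{k-1})/2\}$, and $\sum h_k\lambda_k=\infty$. By telescoping, single steps contribute at most $1/\kappa$ to this sum. Each block contributes at most $\bar T_ic_i\ell$. So the scales $\ell$ of the blocks have infinite sum and $(-1)^ib\to\infty$, a contradiction.

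\emph{Verification.} We have $|b|\leq3$ between blocks and $|b_k|\leq5$ always. The scales in stage $i$ thus satisfy $2^{i-1}\sum\ell\leq6$, so its blocks lower the height by at most $72\cdot2^{-i}$. All single steps together lower it by at most $1/\kappa$. Consequently, the heights tend to a finite limit $a_\infty$, and the sequence is bounded. It does not converge, because $(-1)^ib\geq1$ at the end of stage $i$.

The slopes tend to $0$, since $\lambda\leq2^{-i}$ in the blocks of stage $i$. Set $F=W=0$ for $a\leq a_\infty$, and $F'=1$, $W=0$ for $a\geq0$. Then $F'$ is nonnegative, nondecreasing, and $\kappa$-Lipschitz. The function $W$ is a sum of smooth nonnegative bumps supported in disjoint strips. Each has Hessian bounded by $\kappa$, and value and gradient bounded by its scale $\ell\leq2^{-i}$. The sum therefore converges in the $C^1$ norm, and $W$ is Lipschitz with $\kappa$-Lipschitz gradient. This finishes the proof of Theorem~\ref{t:nec}.
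\end{example}

\begin{remark}
The complexity theorem \cite[Theorem 4.1]{LZ} takes $\tau_k\geq\eta k^{-\theta}$ and $\mu_k=\mu_1k^{-\min\{\theta,(1-\theta)/2\}}$. Then $\tau_k\mu_k^2\geq\eta\mu_1^2/k$, so (C1) fails for every $\theta$. Hence Theorems~\ref{t:sel} and \ref{t:nec}(i) apply to all of these schedules for which $r_k$ is nonincreasing. At $\theta=1/3$, a logarithmic factor removes the failure: $\mu_k=\mu_1k^{-1/3}(1+\ln k)^{-1/2}$ and $\tau_k=1/L_k$ satisfy (C1).
\end{remark}

\section{Conclusion}

On convex problems, VsaPG approaches the solution set under every schedule considered here, but the smoothing error can keep it moving along that set. We have found the exact schedules that exclude this for the smoothed block. They correspond to the exponents $\theta>1/3$, $\theta\geq1/2$, $\theta>1/2$, and $\theta>2/3$ in the four classes. On regular termwise convex problems with a surjective operator, slower schedules select the solution of least curvature. We have not determined the thresholds when $H$ and $\cL$ are convex but $g$ is not, nor whether $(x^k)$ converges when $r_k\to0$ and $\cL(\cdot,y^*)$ has several minimizers.

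\end{document}
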